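# The Price of a Layer: A Superpolynomial Depth Hierarchy for Self-Attention on Binary Strings

Claude

*Autonomous unpublished manuscript*

## Abstract

How much width makes up for a missing self-attention layer? We answer this question for Transformers with softmax attention, layer normalization and a smooth activation such as GELU, on uniformly random binary strings. We assume that the network is *well-scaled*: with high probability, the inputs to its non-linearities are subpolynomial in the width. For contracting a tensor network with graph $G$ and bond dimension $n$, we prove that the width required at any fixed depth $L$ is $n^{\Theta(w_{2L}(G))}$, where $w_h$ is an explicit cut parameter. A narrower network does essentially no better than predicting zero. For a product of $k$ matrices the exponent is $\Theta(k^{1/(2L)})$. Consequently, at every depth, removing one layer can cost a superpolynomial increase in width, both for squared loss and for next-token log-loss. The results cover encoders and decoders, hold at widths far above the context length, and use no complexity conjecture. The main tool is a switching lemma for softmax.

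## 1 Introduction

Levine et al. (2020) asked how a self-attention network should divide its parameters between depth and width. They deleted the softmax, the activations and the normalization, and bounded the separation rank of the remaining polynomial network. Their bounds show that reproducing a deep network exactly can require a width that is double-exponential in the ratio of depths, and that the growth of the rank eventually slows. Their experiments concern a different object: the full architecture, reading discrete tokens, judged by average loss, and usually wider than its context is long. We prove depth-to-width trade-offs in this second setting.

Later work on Transformers does not reach it. Several depth lower bounds rest on conjectures about circuits or parallel computation (Merrill and Sabharwal, 2023; Sanford et al., 2024). Yang et al. (2025) prove a depth hierarchy for fixed-precision networks that must handle all lengths. Chen et al. (2024) prove unconditionally that a depth-$L$ decoder needs $N^{2^{-4L}}$ bits per token for a length-$N$ task that is easy at depth $L+1$. Their argument uses a communication bottleneck. It needs the causal mask, and it cannot give a bound above the context length.

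Once its width exceeds the context length, a Transformer can simulate a fully-connected network on the whole input. For such networks, the classical separations compare depth two with depth three (Eldan and Shamir, 2016), or use highly oscillatory functions (Telgarsky, 2016). Safran (2026) separates all adjacent depths of ReLU networks exponentially, on real inputs. For discrete inputs, Vardi and Shamir (2020) show that separations beyond small depths would solve long-standing problems about threshold circuits.

We show that this obstacle disappears for smooth networks whose pre-activations and attention scores do not blow up. For these networks the trade-off can be determined on a large family of tasks.

### 1.1 An overview of our approach and findings

Our tasks are contractions of tensor networks, whose $\pm1$ entries are the input tokens. Theorems 1 and 2 show that the width $d$ needed at depth $L$ satisfies

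$$
\Omega\!\left(w_{2L}(G)/L^2\right)\;\le\;\log_n d\;\le\;O\!\left(w_{2L}(G)\right).
$$

The index $2L$ means that each layer supplies two rounds of multiplication: one in its attention sublayer and one in its feed-forward sublayer. This exact count separates adjacent depths (corollary 1). It also gives a double-exponential law of the form found by Levine et al., now for approximation by the full architecture (corollary 2). On other graphs, depth brings only a polynomial gain (corollary 3). To our knowledge, corollary 1 is the first separation of all adjacent Transformer depths on discrete tokens that is superpolynomial in the context length.

Several ideas come from complexity theory. The exponent $k^{1/h}$ is that of the divide-and-conquer circuit for matrix products, whose optimality is a central question for arithmetic circuits (Nisan and Wigderson, 1997; Limaye et al., 2021). Bhargav et al. (2025) characterize monotone bounded-depth circuits for graph polynomials by a related graph parameter. Tracking how each gate responds to parts of a planted structure is the method of Rossman (2008, 2024). Our switching lemma adapts Razborov's (1995) encoding proof of Håstad's (1986) lemma, and we deduce Fourier concentration from it in the spirit of Linial et al. (1993). Hahn and Rofin (2024) earlier linked the sensitivity of Transformers to blow-up in their normalization. The new difficulty here is that gates are real-valued, attention may be soft or sharp, and linear maps may cancel large terms and amplify what remains.

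## 2 The self-attention network

### 2.1 The architecture

The input is a uniformly random $x\in\{\pm1\}^N$, followed by one or more blank tokens $x_i=0$. Position $i$ is embedded as $\mathbf y^i=x_i\mathbf e+\mathbf p^i$, with arbitrary positional vectors $\mathbf p^i$. Normalization maps $\mathbf y$ to $\hat{\mathbf y}=\mathbf y/\sqrt{\epsilon+s}$, where $s$ is the mean square of the coordinates of $\mathbf y$ and $\epsilon>0$ is fixed. Each of the $L$ layers has its own weights and performs the updates

$$
\mathbf y^i\leftarrow \mathbf y^i+\sum_{\mu}\sum_j \mathrm{softmax}_j\Big\{\langle W^{\mathrm Q,\mu}\hat{\mathbf y}^i,W^{\mathrm K,\mu}\hat{\mathbf y}^j\rangle+b^\mu_{ij}\Big\}\,W^{\mathrm O,\mu}W^{\mathrm V,\mu}\hat{\mathbf y}^j,\tag{1}
$$

$$
\mathbf y^i\leftarrow \mathbf y^i+W^{\mathrm{FF},2}\,\sigma\big(W^{\mathrm{FF},1}\hat{\mathbf y}^i+\mathbf b\big).\tag{2}
$$

Here $\mu$ ranges over heads. The constants $b^\mu_{ij}\in\mathbb R\cup\{-\infty\}$ express any mask or relative position bias, with at least one finite entry per row. The output $f(x)$ is a linear functional of the last position. A *next-token predictor* outputs $\mathrm{sig}(f(x))$ instead, where $\mathrm{sig}(z)=1/(1+e^{-z})$. Arithmetic is exact.

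The activation $\sigma$ is non-affine and satisfies $\sup|\sigma^{(j)}|\le 2^{O(j^2)}$ for all $j\ge1$. Examples are GELU, SiLU, softplus and tanh. Implicit constants depend only on $\sigma$ and $\epsilon$, and $\log$ is to base 2.

A network has *width* $d$ if $d$ bounds all its dimensions, its numbers of heads and positions, and the magnitudes of all parameters other than the $b^\mu_{ij}$. Thus large weights are charged as width. This is natural, since $d$ copies of a unit emulate a weight of size $d$.

### 2.2 The analyzed regime

The *signals* of a network are the mean squares $s$, the query-key products in (1), and the entries of $W^{\mathrm{FF},1}\hat{\mathbf y}^i$ in (2). For a next-token predictor, $f$ is also a signal.

**Definition.** Let $K=\lceil(\log d)^{3/4}\rceil$. A network of width $d$ is *well-scaled* if each of its signals $z$ satisfies
$$\Pr_x\big[|z|>2^K\big]\le 2^{-K^2}.$$

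### 2.3 Scope of the assumption

*What it allows.* The threshold $2^K$ exceeds every power of $\log d$, so any signal with sub-exponential tails at a polylogarithmic scale qualifies. Standard parametrizations aim to keep signals of order one (Yang and Hu, 2021). Sharp attention is allowed, since a score gap of $O(\log d)$ selects a single position. Operator norms may be polynomially large.

*What it excludes.* A well-scaled network cannot feed a polynomially magnified sum into a non-linearity. That operation lets a Transformer simulate threshold circuits. Without some such restriction, theorem 2 would give arbitrarily large polynomial lower bounds against constant-depth threshold circuits for problems in P, which is open. The same obstacle applies to ReLU, whose homogeneity makes a bound on its inputs meaningless.

*Variants.* The proof of the lower bound also covers mean subtraction in the normalization, rotary embeddings and gated feed-forward sublayers.

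## 3 A measure of the input dependencies in a task

Let $G=(V,E)$ be a connected simple graph on $k\ge3$ vertices. Each vertex $v$ holds a $\pm1$ tensor with one index in $[n]$ for each incident edge. The input string lists all entries of these tensors. A labeling $\lambda\in[n]^E$ selects one entry of the tensor at $v$, whose position in the string we denote by $i_v(\lambda)$. The target is

$$
P_G(x)=n^{-|E|/2}\sum_{\lambda\in[n]^E}\ \prod_{v\in V}x_{i_v(\lambda)} .
$$

It has mean 0 and variance 1. When $G$ is a path, it is the normalized product of a row vector, $k-2$ matrices and a column vector.

The separation rank of $P_G$ across a cut of $G$ is $n$ raised to the number of cut edges. A single cut does not reflect depth, so we use nested partitions. For a partition $\mathcal P$ of a set $B\subseteq V$, let $\mathrm{cost}(\mathcal P)$ be the number of edges that leave some part, including those that leave $B$. Let $w_1(B)$ be the cost of splitting $B$ into singletons, and for $h\ge2$ let

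$$
w_h(B)=\min_{\mathcal P\text{ a partition of }B}\ \max\Big\{\mathrm{cost}(\mathcal P),\ \max_{T\in\mathcal P}w_{h-1}(T)\Big\}.\tag{3}
$$

The partition $\{B\}$ is allowed. We write $w_h(G)=w_h(V)$. This is a bounded-height relative of carving width (Seymour and Thomas, 1994).

**Proposition 1.** *Let $h\ge1$. For the path on $k$ vertices, $\frac12k^{1/h}\le w_h\le\lceil k^{1/h}\rceil+1$. For the complete graph on $k$ vertices, $\frac29k^2\le w_h\le\frac12k^2$.*

## 4 The effect of depth on the required width

Throughout, $n$ is sufficiently large and $k,L\le(\log n)^{1/20}$. Norms of functions are $L_2$ norms under the uniform distribution.

### 4.1 Matching bounds

**Theorem 1.** *There is a well-scaled network of depth $L$ and width $n^{O(w_{2L}(G))}$ with $\mathbb E(f-P_G)^2\le1/n$. It may use the causal mask or no mask, and it is also well-scaled as a next-token predictor.*

**Theorem 2.** *There is a constant $c>0$ such that every well-scaled network of depth $L$ and width $d\le n^{c\,w_{2L}(G)/L^2}$ satisfies*

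$$
\big|\mathbb E[fP_G]\big|\le\frac{1+\|f\|}{n},\qquad\text{and hence}\qquad\mathbb E(f-P_G)^2\ge1-\frac3n .
$$

*Every well-scaled next-token predictor of depth $L$ and width $d\le n^{c\,w_{2L+1}(G)/L^2}$ satisfies $|\mathbb E[\mathrm{sig}(f)P_G]|\le2/n$.*

The construction for theorem 1 contracts one level of an optimal nested partition in each sublayer (appendix A). We outline the lower bound here and prove it in appendix B.

*Proof sketch for theorem 2.* Choose a random labeling $\lambda$, and take the mixed finite difference of $f$ in the $k$ bits that it selects. Correlation with $P_G$ requires this difference to be about $n^{-|E|/2}$.

The switching lemma bounds a mixed difference of any gate, including a softmax over many positions, by products of mixed differences of its arguments. It also bounds the second moments of these products. Each product corresponds to a partition of the selected bits, and each edge cut by the partition loses a power of $n$. The linear map that follows can recover only a power of $d$. After $2L$ sublayers, some partition of cost at least about $w_{2L}(G)$ has been used, and the loss cannot be recovered.

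The switching lemma needs arguments with small mixed differences. Linear maps with large weights could destroy this property, but they preserve Fourier concentration. For a well-scaled signal, Fourier concentration restores the property after a negligible change. ∎

### 4.2 Depth-efficiency at every depth

**Corollary 1.** *For every fixed $L$ there is $\gamma>0$ with the following property. For arbitrarily large $d$, some function $P$ of mean 0 and variance 1, on binary strings shorter than $d$, satisfies:*

1. *A well-scaled network of depth $L+1$ and width $d$ has squared error $o(1)$. Every well-scaled network of depth $L$ and width at most $d^{(\log d)^\gamma}$ has squared error at least $1-o(1)$.*
2. *Suppose the next token equals 1 with probability $\mathrm{sig}(P(x))$. The same deep network has excess log-loss $o(1)$. Every well-scaled next-token predictor of depth $L$ and width at most $d^{(\log d)^\gamma}$ has excess log-loss at least an absolute positive constant.*

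The proof is in appendix C. For larger depth gaps, proposition 1 and the two theorems directly give the following.

**Corollary 2.** *Let $G$ be the path on $k=4^{L^{\mathrm{deep}}}$ vertices. At depth $L^{\mathrm{deep}}$, width $n^{O(1)}$ suffices for squared error $1/n$. A well-scaled network of depth $L=L^{\mathrm{deep}}/r$ with squared error at most $1/2$ has width $n^{\Omega(2^r/L^2)}$, and width $n^{O(2^r)}$ suffices.*

### 4.3 Depth-inefficiency

For a path, the required width is already polynomial in $n$ at depth $\lceil\log_4k\rceil$, so further layers give at most a polynomial gain. For the complete graph, $w_h$ hardly depends on $h$, and the theorems give a stronger statement.

**Corollary 3.** *Let $G$ be complete. If a well-scaled network of depth $L$ and width $d$ approximates $P_G$ with squared error at most $1/2$, then a well-scaled network with one layer and width $d^{O(L^2)}$ achieves squared error $1/n$.*

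## 5 Discussion

In well-scaled Transformers, the value of a layer depends on the dependency graph of the task. Chain-like dependencies make each of the first $\log_4 k$ layers reduce the exponent of the width. Densely connected dependencies call for width at any fixed depth.

Our hypotheses are incomparable with those of Chen et al. (2024), who allow arbitrary position-wise maps but limit precision and require a causal mask. Our two bounds differ by a factor $O(L^2)$ in the exponent, which matters when $L$ grows. We also do not settle the replication conjecture of Levine et al. (2020), which concerns depths above $\log_3 d$ and so lies outside our range. Finally, the results concern what networks can represent. Whether a given trained model is well-scaled is an empirical question.

## A Upper bound on the required width

Write $\ell=\log n$, $w=w_{2L}(G)\le k^2$ and $J=\lceil\ell^{1/3}\rceil$.

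### A.1 Powers from a smooth unit

**Lemma 1.** *Let $\psi$ be $\sigma$ or $\mathrm{sig}$, and let $1\le t\le k$. There are numbers $b,c_0,\dots,c_J$ of magnitude at most $n^{o(1)}$, with $\sum_jc_j=0$, such that for $|y|\le1/n$ and $|b'-b|\le n^{-3.5}$,*
$$\sum_jc_j\psi(b'+jy)=\kappa y^t+O(n^{-J}).$$
*Here $\kappa=1+O(n^{-3})$ does not depend on $y$.*

*Proof.* We first find $|b|=O(t^2)$ with $|\psi^{(t)}(b)|\ge(2t)^{-O(t)}$. This is clear for $t=1$. For $t\ge2$, suppose $|\psi^{(t)}|\le\delta R^{-t}$ on $[-R,R]$, where $R=Ct^2$. On this interval the bounded function $\psi'$ is then within $\delta$ of its Taylor polynomial of degree $t-2$. By Markov's polynomial inequality, that polynomial has slope $O(t^2/R)=O(1/C)$. For a small constant $\delta$ and a large constant $C$, this contradicts the fact that $\psi'$ is non-constant.

Lagrange interpolation gives $c_j$ of magnitude $J^{O(J)}$ with $\sum_jc_jj^r=\mathbf 1[r=t]\,t!/\psi^{(t)}(b)$ for $0\le r\le J$. Taylor expansion at $b'$ gives the formula, with $\kappa=\psi^{(t)}(b')/\psi^{(t)}(b)$ and remainder at most $2^{O(J^2)}|y|^{J+1}\le n^{-J}$. ∎

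### A.2 Proof of theorem 1

Unrolling (3) gives a tree of height $2L$, with root $V$ and singleton leaves. The children $T_1,\dots,T_t$ of a node $B$ partition it at cost at most $w$. Since $G$ is connected, $t\le2w$. Also $w$ is at least the maximum degree, so $N\le kn^w$.

For a labeling $\lambda$ of the edges leaving $B$, let $P_B(\lambda)$ be the contraction of the tensors in $B$, normalized to norm 1. If $F$ is the set of edges between different children of $B$, then

$$
P_B(\lambda)=n^{-|F|/2}\sum_{\lambda'\in[n]^F}\ \prod_{j=1}^tP_{T_j}(\lambda,\lambda').\tag{4}
$$

Each node needs at most $n^w$ products in total.

A polynomial of degree at most $k$ and norm 1 exceeds $A\ge(2e)^{k/2}$ in magnitude with probability at most $\exp(-kA^{2/k}/(2e))$ (O'Donnell, 2014, theorem 9.23). With $d=n^{\Theta(w)}$, it follows that all $|P_B(\lambda)|\le2^{K-1}\le n$, except with probability $2^{-K^3}$. Call such inputs *good*.

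We use one blank token. The residual stream holds the bit, a one-hot position code, and a feature coordinate for each internal node $B$ and each $\lambda$. We pad it to dimension at least $n^4$. Call the code coordinate of the last position the *flag*. Features start at zero. Sublayer $h$ writes approximations of $n^{-3}P_B(\lambda)$ at the last position, for the nodes $B$ of height $h$. Every head has dimension one and uses the flag as its value.

*The first sublayer.* Here all normalizers are constants, which we absorb into the weights. To multiply a set $I$ of $t$ bits, use heads $\mu=1,\dots,t+1$ with the flag as query. Choose the keys so that the exponentiated scores are $(3+x_j)/2$ at $j\in I$, $\mu$ at the last position, and $e^{-K^3}$ elsewhere. Up to an error $Ne^{-K^3}$, head $\mu$ returns $\mu/(\mu+Y)$, where
$$Y=\sum_{j\in I}(3+x_j)/2\in\{t,\dots,2t\}.$$

The desired product is $(-1)^Y$. Interpolate $(-1)^Y\prod_\mu(\mu+Y)$ at these $t+1$ points by a polynomial of degree at most $t$, and take partial fractions. This writes $(-1)^Y$ as a combination of the head outputs, with coefficients of magnitude $(2t)^{O(t)}$. Add one more head, whose score at the last position is $-K^3$. Its output is negligible, and we choose its coefficient to make all the coefficients sum to zero.

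*Later sublayers.* Suppose all features have magnitude at most $2n^{-2}$. After absorbing $\sqrt\epsilon$ into the weights, normalization multiplies the last position by some $r=1-O(n^{-4})$. Let $y$ be a linear form in the features.

A feed-forward unit computes $\sigma(b+ry)$. A head with the flag as key, and with query $(b+\ln N)\cdot\text{flag}+y$, computes $r\cdot\mathrm{sig}(b'+r^2y)$, where $b'-b=(r^2-1)(b+\ln N)$. Either kind of sublayer can therefore use lemma 1 together with the identity

$$
\prod_{j=1}^ty_j=\frac1{2^tt!}\sum_{\xi\in\{\pm1\}^t}\Big(\prod_j\xi_j\Big)\Big(\sum_j\xi_jy_j\Big)^t .
$$

It obtains each product of $t$ features up to an additive error $O(n^{-J})$ and a factor $1+O(n^{-3})$. The factor is common to all products at the same node. The output matrix performs the sum (4), with weights of magnitude $n^{O(w)}$.

*Other positions.* At these positions the flag and the features vanish. All units in one use of lemma 1, and all heads for one product of bits, then return the same value. Their coefficients sum to zero, so these positions never change, with the causal mask or without it.

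*Errors.* By induction, on good inputs a feature of height $h$ equals $n^{-3}\kappa_BP_B(\lambda)$ up to an error $n^{O(hw)-J}$. Here $\kappa_B$ is a product of at most $2Lk$ common factors, so $\kappa_B=1+O(n^{-2})$. Since $Lw=o(J)$, the assumed bound on the features holds.

Reading the root gives $f=(1+O(n^{-2}))P_G+O(n^{-2})$ on good inputs. On all inputs, $f$ and $P_G$ are bounded by $d^{O(1)}$. This proves the error bound. On good inputs $|f|\le2^K$ and every other signal is $O(K^3)$, so the network is well-scaled. All counts and weights are $n^{O(w)}$. ∎

## B Lower bound on the required width

### B.1 Preliminaries

We have $n\le N\le d\le n^{k^2/L^2}$, so $\ell^{3/4}\le K\le2\ell^{0.825}$. We will repeatedly use the consequences

$$
k,L=o(K),\qquad 2^{O(KLk)}\le n,\qquad d^{O(L^2)}n^{O(k^2)}=2^{o(K^2)}.\tag{5}
$$

*Differences.* Let $x^J$ be $x$ with the bits in the set $J$ flipped, and let
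$$\Delta_Iu(x)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}u(x^J).$$
For scalar $u$, the Fourier expansion gives

$$
\mathbb E\sum_{|I|=t}|\Delta_Iu|^2=4^t\sum_U\binom{|U|}{t}\hat u(U)^2.\tag{6}
$$

For vectors, $|\cdot|$ is the Euclidean norm. For $D\ge1$, call $u$ *$D$-regular* if $\sum_{|I|=t}|\Delta_Iu(x)|^2\le D^t$ for every $x$ and every $t\ge1$.

*Gates.* Fix $M=2^{C_0K}$ for a large constant $C_0$. A real function $\varphi$ on a convex subset of the Euclidean ball of radius $M$ is *tame* if its $j$th derivative has norm at most $M^j$ for $1\le j\le K$. There are two kinds of gate.

- A *scalar gate* is $g=\varphi_1(u_1)$.
- A *softmax gate* is $g=1/Z$, where $Z=\sum_je^{z_j}$ and $z_j=\varphi_j(u_j)$. One of the $z_j$ is identically zero, so $Z\ge1$.

In both cases the $\varphi_j$ are tame, and the *arguments* $u_j$ are vector-valued functions of $x$. For a scalar gate we set $z_1=0$ and $Z=1$.

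*Random subcubes.* Let $V$ be an index set of size $m\le K$. Let $(i_v)_{v\in V}$ be a random tuple of distinct positions, independent of the uniform string $x$. We identify $v$ with the direction $i_v$. Put

$$
Q=\{x^J:J\subseteq V\},\qquad a(u,B)=\max_{y\in Q}|\Delta_Bu(y)|\quad(B\subseteq V).
$$

Let $q(B)$ be the largest probability of any value of the tuple $(i_v)_{v\in B}$.

On a face $C$ of $Q$ whose set of free directions is $B\neq\emptyset$, we have the chain rule

$$
|\Delta_B\varphi(u)|\le\sum_{\mathcal P\text{ a partition of }B}\ \sup_{\mathrm{conv}\,u(C)}\big\|\varphi^{(|\mathcal P|)}\big\|\prod_{T\in\mathcal P}\max_C|\Delta_Tu|.\tag{7}
$$

To see this, extend $u$ multilinearly from $C$ to $[0,1]^B$. The difference is the integral of the mixed partial derivative of $\varphi\circ u$, to which Faà di Bruno's formula applies. The same argument gives the product rule

$$
a\Big(\prod_rg_r,B\Big)\le\sum_{B=\bigsqcup_rB_r}\ \prod_ra(g_r,B_r),\tag{8}
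$$

where the sets $B_r$ may be empty.

### B.2 A switching lemma for softmax

The bounds below do not depend on the number of terms in the softmax.

**Lemma 2.** *Let $g$ be a gate with $D$-regular arguments. There are random variables $\Phi(B)\ge0$ for $B\subseteq V$, with $\Phi(\emptyset)=1$, such that:*

**(i)** $\mathbb E\,\Phi(B)^2\le(2^{O(K)}D)^m\,q(B)$.

**(ii)** *For every outcome and every nonempty $B$, some partition $\mathcal P$ of $B$ satisfies both*
$$a(g,B)\le2^{O(Km)}\,\Phi(X)\,\Phi(B\setminus X)\quad\text{for every union $X$ of parts of $\mathcal P$},$$
$$a(g,B)\le2^{O(Km)}\,\Phi(B\setminus T)\,\max_ja(u_j,T)\quad\text{for every }T\in\mathcal P.$$

*Proof.* For a face $C$ and a collection $\mathcal P$ of subsets of $V$, write

$$
Z_C=\max_CZ,\qquad p_j(C)=\frac{\max_Ce^{z_j}}{Z_C},\qquad A_j(\mathcal P)=\prod_{T\in\mathcal P}a(u_j,T).
$$

Note that $\sum_jp_j(C)\le2^m$. Let $H_j=\{v:a(u_j,\{v\})>1/(mM)\}$. By tameness, moving within $Q$ along directions outside $H_j$ changes $z_j$ by at most 1.

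A *chain for $B$* consists of nested faces $C_1\supseteq\dots\supseteq C_r$ of $Q$, together with a partition of $B$ whose parts are divided into nonempty groups $\mathcal P_1,\dots,\mathcal P_r$. Define

$$
\Phi(B)^2=\max_{\text{chains for }B}\ \prod_{s=1}^r\sum_jp_j(C_s)A_j(\mathcal P_s)^2 .
$$

*Step 1: decomposing a difference.* Let $C$ be a face with free directions $B\ne\emptyset$. We claim that some chain for $B$, with all its faces inside $C$, satisfies

$$
|\Delta_Bg|\le2^{O(K|B|)}\prod_{s}\sum_jp_j(C_s)A_j(\mathcal P_s)\quad\text{on }C.\tag{9}
$$

For a scalar gate this is (7). For a softmax gate we use induction on $|B|$, starting from $B=\emptyset$, where $|g|\le1$.

Suppose first that $\min_CZ\ge Z_C/6$. Apply (7) to the exponential and then to $\varphi_j$, sum over $j$, and keep the largest term. For nonempty $T\subseteq B$ this gives

$$
\max_C|\Delta_TZ|\le2^{O(K|T|)}Z_C\max_{\mathcal P\text{ a partition of }T}\sum_jp_j(C)A_j(\mathcal P).
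$$

Since $Z\ge1$, the $r$th derivative of $Z\mapsto1/Z$ has magnitude at most $r!(6/Z_C)^r$ on $\mathrm{conv}\,Z(C)$. One more use of (7) yields (9), with every face equal to $C$.

Suppose instead that $\min_CZ<Z_C/6$. Consider a vertex where $Z=Z_C$. The indices with $H_j\cap B=\emptyset$ retain at least a $1/e$ fraction of their contribution throughout $C$. Their share of $Z$ at this vertex is therefore less than $e/6<1/2$. Hence for some $v\in B$, the indices with $v\in H_j$ have share at least $1/(2m)$, and so

$$
\sum_jp_j(C)\,a(u_j,\{v\})\ge\frac1{2m^2M}.
$$

Now $|\Delta_Bg|\le2|\Delta_{B\setminus\{v\}}g|$ on one of the two facets of $C$ that fix $v$. Take the chain given by induction for that facet, and prepend the face $C$ with the group $\{\{v\}\}$. This costs a factor $4m^2M=2^{O(K)}$, which proves (9).

*Step 2: proof of (ii).* Apply (9) on a face attaining $a(g,B)$, and let $\mathcal P$ be the partition in its chain. Split each group $\mathcal P_s$ into the parts $\mathcal P'_s$ inside $X$ and the parts $\mathcal P''_s$ outside $X$. By Cauchy–Schwarz,

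$$
\sum_jp_j(C_s)A_j(\mathcal P_s)\le\Big(\sum_jp_j(C_s)A_j(\mathcal P'_s)^2\Big)^{1/2}\Big(\sum_jp_j(C_s)A_j(\mathcal P''_s)^2\Big)^{1/2}.
$$

An empty group contributes at most $2^{m/2}$. The nonempty groups form a chain for $X$ and a chain for $B\setminus X$, which gives the first inequality. For the second, first extract the factor $\max_ja(u_j,T)$ from (9). Then argue in the same way, with all remaining parts on one side.

*Step 3: a decoder.* We describe a randomized procedure that knows the gate and a starting string $y_0$, but not the directions $i_v$. It maintains a set $R$ of positions, initially empty, and a current index $j$. At each step it picks $y$ uniformly from $Q_R=\{y_0^J:J\subseteq R\}$, and picks one of three moves uniformly.

- **Sample.** Draw a new current index $j$ with probability $e^{z_j(y)}/Z(y)$.
- **Discover.** Pick $t\in[m]$ uniformly. Add to $R$ a $t$-set $I$ disjoint from $R$, chosen with probability $|\Delta_Iu_j(y)|^2/D^t$. Abort with the remaining probability.
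- **Stop.** Output a uniformly random tuple in $R^B$.

Regularity makes the second move well defined. The procedure aborts if a move is impossible.

Suppose $y_0\in Q$, $R\subseteq V$, and $T\subseteq V$ is not contained in $R$. We claim that there are $y\in Q_R$ and a set $I$ with

$$
T\setminus R\subseteq I\subseteq V\setminus R,\qquad|\Delta_Iu_j(y)|\ge2^{-m}a(u_j,T).\tag{10}
$$

Indeed, take a vertex attaining $a(u_j,T)$ and expand the differences in the directions $T\cap R$. Each resulting term has the form $\pm\Delta_{T\setminus R}u_j(y^J)$, with $y\in Q_R$ and $J\subseteq V\setminus(R\cup T)$. Then use the identity $F(y^J)=\sum_{J'\subseteq J}\Delta_{J'}F(y)$. There are at most $2^m$ terms in all, so one of them satisfies (10).

Thus a single step discovers $T$, while keeping $R\subseteq V$, with probability at least $2^{-O(m)}D^{-|I|}a(u_j,T)^2$.

*Step 4: proof of (i).* Fix the outcome, a nonempty $B$, a chain attaining $\Phi(B)$, and a sequence of indices $j_1,\dots,j_r$. Let $y_s$ maximize $z_{j_s}$ on $C_s$.

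Define $y_0\in Q$ as follows. In direction $v$ it agrees with $y_s$ for the least $s$ such that $v\in H_{j_s}$. If there is no such $s$, it agrees with $y_r$. Let $y'_s$ agree with $y_s$ on $H_{j_1}\cup\dots\cup H_{j_{s-1}}$, and with $y_0$ elsewhere.

In each direction, $y'_s$ agrees with some $y_{s'}$ with $s'\ge s$. The faces are nested, so $y'_s\in C_s$. Moreover $y'_s$ agrees with $y_s$ on $H_{j_s}$. Therefore

$$
\frac{e^{z_{j_s}(y'_s)}}{Z(y'_s)}\ge\frac{p_{j_s}(C_s)}{e}.
$$

Consider the following run from $y_0$. For $s=1,\dots,r$ in turn:

1. Sample $j_s$ at $y'_s$. This vertex lies in $Q_R$, because the earlier sets $H_{j_1},\dots,H_{j_{s-1}}$ have been discovered.
2. Use (10) to discover each $v\in H_{j_s}$ that is still outside $R$.
3. Use (10) to discover each $T\in\mathcal P_s$ that is not yet contained in $R$.

Finally, stop and output $(i_v)_{v\in B}$.

The run has at most $2m+1$ steps, and its discovered sets have total size at most $m$. In item 2 we have $a(u_{j_s},\{v\})>1/(mM)$. For any $T$ skipped in item 3 we have $a(u_{j_s},T)\le2^mM$. The run therefore has probability at least

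$$
(2^{O(K)}D)^{-m}\prod_sp_{j_s}(C_s)A_{j_s}(\mathcal P_s)^2.
$$

Different index sequences give different runs. Summing over them,

$$
\sum_{J\subseteq V}\Pr\big[\text{the decoder started at }x^J\text{ outputs }(i_v)_{v\in B}\big]\ge(2^{O(K)}D)^{-m}\Phi(B)^2.
$$

For each fixed $J\subseteq V$, the string $x^J$ is uniform and independent of the directions. So each term on the left has expectation at most $q(B)$. This proves (i). ∎

**Lemma 3.** *A gate with $D$-regular arguments is within $2^{-K^2}$ in $L_2$ of a polynomial of degree $2^{O(K)}D$.*

*Proof.* Apply lemma 2 with $m=K$ uniformly random distinct directions and $B=V$. Then $q(V)\le1/\binom NK$, and (6) gives
$$\sum_U\binom{|U|}K\hat g(U)^2\le(2^{O(K)}D)^K.$$
Since $\binom RK\ge(R/K)^K$, the Fourier weight above a suitable degree $R=2^{O(K)}D$ is at most $2^{-2K^2}$. ∎

### B.3 Making the arguments regular

The next lemma uses standard properties of the noise operator.

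**Lemma 4.** *Suppose $|u|\le A$, and $u$ is within $\eta$ in $L_2$ of a polynomial of degree $R\ge1$. Then there is $\tilde u$ with $|\tilde u|\le2^KA$ and $\|u-\tilde u\|\le2^{-K^2}A+\eta$, such that for all $x$ and all $t\ge1$,*
$$\sum_{|I|=t}|\Delta_I\tilde u(x)|^2\le4^KA^2(2^{K+1}R)^t.$$

*Proof.* Let $\mathsf T$ average over independent bit flips of probability $\delta=2^{-K-1}/R$. Put $\tilde u=u-(1-\mathsf T)^Ku$. The eigenvalues of $1-\mathsf T$ lie in $[0,1]$, and are at most $2^{-K}$ in degrees up to $R$. This gives the $L_2$ bound.

Expanding the power shows that $\tilde u=\mathsf TF$ for some $F$ with $|F|\le2^KA$. Let $y$ be a noisy copy of $x$. Let $r_i$ be the likelihood ratio of $y_i$ when $x_i$ is flipped, relative to when it is not. Then
$$\Delta_I\mathsf TF(x)=\mathbb E_y\Big[F(y)\prod_{i\in I}(r_i-1)\Big].$$
The variables $r_i-1$ are independent, with mean zero and variance $(1-2\delta)^2/(\delta(1-\delta))\le1/\delta$. Bessel's inequality gives the last bound. ∎

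*The network as a circuit.* Fix a smooth bounded function $\rho$ on $\mathbb R$ that equals $(\epsilon+s)^{-1/2}$ for $s\ge0$ and has $|\rho^{(j)}|\le2^{O(j^2)}$ for $j\geq 1$. Multiplying by the usual cutoff built from $e^{-1/s}$ gives one.

The *raw arguments* of a sublayer are computed from the residual stream before normalization. They are the mean squares $s_i$, the entries $u$ of $W^{\mathrm{FF},1}\mathbf y^i$, and the products $u_{ij}=\langle W^{\mathrm Q}\mathbf y^i,W^{\mathrm K}\mathbf y^j\rangle$. The gates of the sublayer are the normalizers $\rho(s_i)$, the activations $\sigma(u\rho(s_i)+b)$, and the attention weights

$$
\Big(\sum_{j'}\exp\big[\rho(s_i)\big(\rho(s_{j'})u_{ij'}-\rho(s_j)u_{ij}\big)+b_{ij'}-b_{ij}\big]\Big)^{-1},
$$

where masked positions are omitted. Each function $\varphi$ here has at most five variables, and is tame when these lie in $[-16^K,16^K]$. We also regard each input bit as a scalar gate whose argument is itself. There are $d^{O(1)}$ gates, each of magnitude $d^{O(1)}$.

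A *level-$h$ polynomial* is a polynomial in the bits and the gates of the first $h$ sublayers, with degree at most $4h+2$ and with coefficients of total magnitude $d^{O(L)}$. By (1) and (2), each residual coordinate after $h$ sublayers is such a polynomial, of degree at most $2h+1$. So the raw arguments of sublayer $h+1$ have level $h$, and $f$ has level $2L$. Since the network is well-scaled, each raw argument exceeds $8^K$ in magnitude with probability at most $3\cdot2^{-K^2}$.

**Lemma 5.** *There is $D=2^{O(KL)}$ such that every raw argument $u$ has a $D$-regular surrogate $\tilde u$ with $|\tilde u|\le16^K$. Writing $\tilde g$ for a gate $g$ evaluated on the surrogates, we have*
$$\|u-\tilde u\|\le2^{-K^2/3},\qquad\|g-\tilde g\|\le2^{-K^2/3}.$$
*Moreover, $f$ is within $2^{-K^2/3}$ of a polynomial of degree $D$ in $x$.*

*Proof.* Bits are 4-regular and serve as their own surrogates. Suppose the first $h$ sublayers have $D_h$-regular surrogates, with all errors at most $\eta_h$, where $\eta_h\ge\eta_0=2^{-K^2/2}$. Collecting $r$ regular functions into a vector multiplies the regularity parameter by at most $r$.

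Let $A=d^{O(1)}$ bound all the $g$ and $\tilde g$. By lemmas 3 and 4, $\tilde g/(2^KA)$ is within $2\cdot2^{-K^2}$ of a $2^{O(K)}D_h$-regular function with values in $[-1,1]$. A product of $O(L)$ such functions is a scalar gate, so lemma 3 applies to it. Summing over monomials, every level-$h$ polynomial is within $d^{O(L)}\eta_h$ of a polynomial of degree $2^{O(K)}D_h$ in $x$.

Now let $u$ be a raw argument of sublayer $h+1$. Clipping it to $[-8^K,8^K]$ changes it by at most $d^{O(L)}2^{-K^2/2}$ in $L_2$. Applying lemma 4 to the clipped function gives $\tilde u$, with $D_{h+1}=2^{O(K)}D_h$.

Each gate has $O(d)$ raw arguments, and is $d^{O(L)}$-Lipschitz in them on the range $[-d^{O(L)},d^{O(L)}]$. So we can take $\eta_{h+1}=d^{O(L)}\eta_h$. By (5), all final errors are at most $d^{O(L^2)}2^{-K^2/2}\le2^{-K^2/3}$. ∎

### B.4 Proof of theorem 2

Choose $\lambda\in[n]^E$ uniformly, and use the directions $i_v(\lambda)$ for $v\in V$. For $B\subseteq V$, let $\mathrm{in}(B)$ count the edges inside $B$, and let $\mathrm{tch}(B)$ count the edges with at least one endpoint in $B$. Then $q(B)=n^{-\mathrm{tch}(B)}$.

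Apply lemma 2 to each surrogate gate $\tilde g$, and call the resulting variables $\Phi_g$. By lemma 5, (5), Markov's inequality and a union bound, the following event $\mathcal E$ has probability at least $1-n^{-4}$:

- $\Phi_g(X)\le d^{O(1)}n^{-\mathrm{tch}(X)/2}$ for every gate $g$ and every $X\subseteq V$;
- at every vertex of $Q$, all gates and raw arguments are within $2^{-K^2/4}$ of their surrogates.

Fix an outcome in $\mathcal E$. For nonempty $B$, define
$$\beta_h(B)=n^{\mathrm{in}(B)/2}\sup\{a(u,B):u\text{ a level-}h\text{ polynomial}\}.$$
We claim that for $h\ge1$,

$$
\beta_h(B)\le d^{O(L)}\max_{\mathcal P\text{ a partition of }B}\min\Big\{n^{-\mathrm{cost}(\mathcal P)/4},\ \min_{T\in\mathcal P}\beta_{h-1}(T)\Big\}+2^{-K^2/5}.\tag{11}
$$

By (5), the last term absorbs all errors from exchanging gates and arguments with their surrogates. By (8), it then suffices to bound a product $\Pi=\prod_ra(\tilde g_r,B_r)$ with $O(L)$ factors, where the $B_r$ are disjoint and have union $B$. A factor with $B_r=\emptyset$ is at most $d^{O(1)}$. For each other factor, lemma 2(ii) provides a partition of $B_r$. Together these form a partition $\mathcal P$ of $B$. We bound $\Pi$ in two ways.

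*First bound.* Color the parts of $\mathcal P$ independently with two colors. For some coloring, at least half of the edges between different parts join different colors. If $X$ is the union of one color class, then
$$\mathrm{tch}(X)+\mathrm{tch}(B\setminus X)\ge\mathrm{in}(B)+\mathrm{cost}(\mathcal P)/2.$$
Apply the first inequality of lemma 2(ii) to each factor, with the set $X\cap B_r$. Since $\mathrm{tch}$ is subadditive,
$$\Pi\le d^{O(L)}n^{-\mathrm{in}(B)/2-\mathrm{cost}(\mathcal P)/4}.$$

*Second bound.* Fix $T\in\mathcal P$. Apply the second inequality of lemma 2(ii) to the factor containing $T$. Apply the first inequality, with $X=B_r$, to each other factor. The raw arguments of these gates have level at most $h-1$, and $\mathrm{tch}(B\setminus T)\ge\mathrm{in}(B)-\mathrm{in}(T)$. Up to the surrogate error, this gives
$$\Pi\le d^{O(L)}n^{-\mathrm{in}(B)/2}\beta_{h-1}(T).$$

The two bounds prove (11).

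Next we show by induction that for $h\ge1$,

$$
\beta_h(B)\le d^{O(Lh)}n^{-w_h(B)/12}.\tag{12}
$$

The last term of (11) is absorbed here, because $w_h(B)\le k^2$.

For $h=1$, level-0 polynomials are quadratic in the bits, so $\beta_0(T)=0$ when $|T|\ge3$. Only partitions into singletons and pairs therefore matter in (11). Each such part contains at most one edge. It also has an edge leaving it, because $G$ is connected and $k\ge3$. An edge leaves at most two parts, so $w_1(B)=\mathrm{tch}(B)\le3\,\mathrm{cost}(\mathcal P)$. This gives (12) for $h=1$.

For $h\ge2$, (3) shows that every partition either has cost at least $w_h(B)$, or has a part $T$ with $w_{h-1}(T)\ge w_h(B)$. In both cases (11) gives (12).

It remains to bound the correlation. Since $|\hat f(I)|\le\mathbb E|\Delta_If|$,

$$
|\mathbb E[fP_G]|\le n^{|E|/2}\,\mathbb E_{x,\lambda}|\Delta_Vf(x)|.
$$

Let $w=w_{2L}(G)$. By (12), the event $\mathcal E$ contributes at most $d^{O(L^2)}n^{-w/12}$, which is at most $n^{-w/24}$ for small $c$. The inequalities $n\le d\le n^{cw/L^2}$ force $w\ge1/c$. Taking $c\le1/48$ makes this contribution at most $n^{-2}$.

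For the complement of $\mathcal E$, split the Fourier expansion of $f$ at degree $D$. Distinct labelings select distinct sets of positions, so (6) and lemma 5 give

$$
\mathbb E_{x,\lambda}|\Delta_Vf|^2\le n^{-|E|}(4D)^k\|f\|^2+4^k2^{-2K^2/3}.
$$

By Cauchy–Schwarz and (5), the complement contributes at most $\|f\|/n+n^{-2}$. Hence $|\mathbb E[fP_G]|\le(1+\|f\|)/n$, and
$$\mathbb E(f-P_G)^2\ge\|f\|^2-\frac{2(1+\|f\|)}n+1\ge1-\frac3n .$$

For a next-token predictor, regard $\mathrm{sig}(f)$ as a scalar gate in an additional sublayer, with raw argument $f$. It is a level-$(2L+1)$ polynomial of norm at most 1, and the same proof applies. ∎

## C Proofs of proposition 1 and corollary 1

*Proof of proposition 1.* Unroll (3) into a tree of height $h$ with $k$ leaves. Some node has at least $k^{1/h}>1$ children, and each child has an edge leaving it. This gives the lower bound for the path. For the upper bound, repeatedly split each interval into at most $\lceil k^{1/h}\rceil$ nearly equal intervals.

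For the complete graph, take a lowest node of size greater than $2k/3$. Some union of its children has size between $k/3$ and $2k/3$. At least $2k^2/9$ edges leave that union, and all of them count toward the cost. The upper bound follows from counting all edges. ∎

*Proof of corollary 1.* Let $G$ be the path on $k=\lfloor\ell^{1/20}\rfloor$ vertices, and let $P=P_G$. At depth $L+1$, theorem 1 gives a width $d=n^{O(k^{1/(2L+2)})}$. At depth $L$, both parts of theorem 2 apply up to width $n^{ck^{1/(2L+1)}/(2L^2)}$. For fixed $L$, the ratio of these exponents is at least a positive power of $\ell$. Since $\log d\le\ell^2$, this proves part 1.

For part 2, the log-loss has second derivative at most $1/4$ in the logit. So the deep network has excess loss at most $\mathbb E(f-P)^2/8=o(1)$.

For a random $n\times n$ sign matrix $X$ and a fixed vector $\mathbf v$, we have $\mathbb E|X\mathbf v|^4\le(n^2+2n)|\mathbf v|^4$. It follows that $\mathbb EP^4\le3(1+2/n)^k\le4$. The Paley–Zygmund inequality gives $\Pr[|P|\ge1/2]\ge9/64$, and therefore
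$$\mathbb E[P\,\mathrm{sig}(P)]=\mathbb E\big[P(\mathrm{sig}(P)-\tfrac12)\big]\ge0.008.$$

A shallow predictor has $|\mathbb E[P\,\mathrm{sig}(f)]|\le2/n$. Hence $\|\mathrm{sig}(f)-\mathrm{sig}(P)\|\ge0.007$ for large $n$. By Pinsker's inequality, its excess log-loss is at least $2(0.007)^2$ nats. ∎
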